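# The price of an unknown symmetric error distribution in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how fast a $\beta$-Hölder regression function of $d$ random covariates can be estimated when the error density $\phi$ is symmetric and unknown. The errors are independent of the covariates and have an exponential moment, and the design density is bounded above and below. The Hellinger distance between $\phi$ and its translate by $t$ is of order $t^\alpha$, $0<\alpha\le1$, where $\alpha=1$ corresponds to finite Fisher information. Put $b=d/\beta$; all rates are up to logarithmic factors. The rate $n^{-1/(2\alpha+b)}$, optimal for known $\phi$, can be attained uniformly without knowing $\phi$ if and only if $\beta\le d$ or $\alpha=1$. For $\beta>d$ and $\alpha\ge1/4$, the minimax rate is $n^{-3/\{(2\alpha+1)(2+b)\}}$. For $\beta>d$ and $\alpha<1/4$, it is $n^{-2/(4\alpha+1+b)}$ over bounded densities whose $L^2$ modulus is also of order $t^\alpha$. One estimator, which uses $\beta$ but not $\alpha$, attains all three rates. For $\beta\le d$ we also give a fixed prior whose posterior contracts at the known-error rate in a truncated $L^{2\alpha}$ distance.

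**Keywords** Symmetric density · Adaptive estimation · Infinite Fisher information · Hellinger metric · Minimax rate · Posterior contraction

## 1 Introduction

This paper determines what is lost, in rate of convergence, when the symmetric error density of a nonparametric regression model is unknown. Specifically, we find the minimax rate as a function of the smoothness of the regression function and the irregularity of the error density, for errors with an exponential moment.

Choi (2009), extending Choi and Schervish (2007), proved posterior consistency for a continuously differentiable regression function on $[0,1]$ when the symmetric error density is known up to scale. That paper closes by asking what happens when the density is unknown and receives a prior of its own. Consistency with an unknown error density was established by Amewou-Atisso et al. (2003) for linear regression and by Pati and Dunson (2014) for nonparametric regression. Kleijn and van der Vaart (2006) showed that one may instead work with a fixed, misspecified normal or Laplace likelihood. These results leave open whether one can do as well as a statistician who knows the errors.

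When the Fisher information is finite, the classical answer is yes. See Stone (1975) and Bickel (1982) for location and linear models, and Linton and Xiao (2007) for nonparametric regression. In that case only a constant factor is at stake.

When the Fisher information is infinite, a power of $n$ can be at stake, because known irregular errors allow faster rates (Ibragimov and Has'minskii 1981; Baraud et al. 2017). Adaptation to these rates has been achieved for particular shapes. Jirak et al. (2014) treat one-sided errors. In the location model, Kao et al. (2024) treat singularities at the ends of the support, and Compton and Valiant (2025) treat mixtures of symmetric log-concave densities. The last authors also show that the two-point testing rate cannot be attained adaptively over all symmetric unimodal densities. Gupta et al. (2023) bound the error for a general symmetric location model by a smoothed Fisher information. To our knowledge, the minimax rate at a given degree of irregularity, with no shape restriction, has not been found even in the location model.

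We show that the answer has two thresholds. Ignorance of an irregular error density costs at most a logarithmic factor when the smoothness $\beta$ does not exceed the dimension $d$, and costs a power of $n$ when $\beta>d$. The setting of Choi (2009), $\beta=d=1$, lies on this boundary. Beyond it, the rate changes form at the irregularity index $\alpha=1/4$. Below that index, for bounded densities that are also irregular in $L^2$, an optimal procedure exploits features of the error density that are too fine to be estimated.

Section 2 describes the model, and Sect. 3 states the main results. They are proved in Sect. 4. Section 5 treats the location model and the one case in which our bounds do not meet, and Sect. 6 concludes.

## 2 Problem description

### 2.1 Nonparametric regression with symmetric errors

We observe $n$ independent copies of $(X,Y)$, where
$$Y=\eta(X)+\epsilon .$$
The covariate $X$ has distribution $Q$ on $[0,1]^d$, and $\epsilon$ is independent of $X$ with density $\phi$. We allow $d=0$. Then the cube is a point of volume one, and $\eta$ is a location parameter.

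Fix $\beta>0$ and $M\ge 1$, and put $b=d/\beta$. Let $\mathcal C^\beta$ be the set of functions whose derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $M$, those of the highest order being Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $M$. With Gaussian errors the minimax rate over $\mathcal C^\beta$ is $n^{-1/(2+b)}$ (Stone 1982).

### 2.2 Irregular errors

Let $H(f,g)=\|\sqrt f-\sqrt g\|_2$ be the Hellinger distance, and put
$$H_\phi(t)=H\{\phi,\phi(\cdot-t)\}.$$
This function is even and subadditive. We measure irregularity by the index $\alpha\in(0,1]$ for which $H_\phi(t)\asymp t^\alpha$ as $t\downarrow0$.

Densities with finite Fisher information, including the Laplace density, have $\alpha=1$. The uniform density has $\alpha=1/2$. The density proportional to $(1-y^2)_+^{2\alpha-1}$ has index $\alpha$ for $0<\alpha<1$. The index does not say where the singularities are or how many there are. A random density may well be irregular everywhere, like those constructed in Sect. 4.2.

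## 3 Main results

We make one assumption on the covariates, which is in force throughout, and consider three on the errors.

**Assumption D.1** $Q$ has a Lebesgue density with values in $[1/M,M]$.

**Assumption E.1** $\phi$ is symmetric about zero, and $\int e^{|y|/M}\phi(y)\,dy\le M$.

**Assumption E.2** $M^{-1}t^\alpha\le H_\phi(t)\le Mt^\alpha$ for $0<t\le1$.

**Assumption E.3** $\phi\le M$, and $\|\phi-\phi(\cdot-t)\|_2\ge M^{-1}t^\alpha$ for $0<t\le 1$.

Let $\mathcal F_\alpha$ be the class defined by E.1 and E.2, and let $\mathcal G_\alpha\subset\mathcal F_\alpha$ be the class defined by E.1–E.3. We take $M$ larger than a constant depending only on $\alpha$. Define
$$
\rho_0=\frac1{2\alpha+b},\qquad
\rho=\rho(\alpha)=\begin{cases}
\dfrac1{2\alpha+b}, & \beta\le d,\\[2mm]
\dfrac3{(2\alpha+1)(2+b)}, & \beta>d,\ \alpha\ge1/4,\\[2mm]
\dfrac2{4\alpha+1+b}, & \beta>d,\ \alpha\le1/4.
\end{cases}
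$$
For a class $\mathcal P$ of error densities and $1\le q\le\infty$, write
$$R_n(\mathcal P)=\inf_{\hat\eta}\ \sup_{\eta\in\mathcal C^\beta,\ \phi\in\mathcal P}\mathrm E_{\eta,\phi}\|\hat\eta-\eta\|_q .$$
Below, $c$ and $C$ are positive constants depending only on $(\alpha,\beta,d,M)$, and $n$ is large in terms of these quantities.

**Theorem 1** *Let $0<\alpha\le1$, $\beta>0$ and $d\ge0$.*

1. *For every $\phi\in\mathcal F_\alpha$,*
$$c\,n^{-\rho_0}\le R_n(\{\phi\})\le n^{-\rho_0}(\log n)^C .$$
2. *Let $\mathcal P=\mathcal G_\alpha$. If $\beta\le d$ or $\alpha\ge1/4$, we may also take $\mathcal P=\mathcal F_\alpha$. Then*
$$c\,n^{-\rho}/\log n\le R_n(\mathcal P)\le n^{-\rho}(\log n)^C .$$
*The upper bound is attained by an estimator that depends only on $\beta$ and $d$.*

Part 1 is the benchmark, and rates of this form are classical. Part 2 is the main result. For example, let $d=1$, $\beta=2$ and $\alpha=1/2$. The rate is $n^{-2/3}$ when the error density is known and $n^{-3/5}$ when it is unknown, against $n^{-2/5}$ for Gaussian errors.

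We have $\rho<\rho_0$ exactly when $\beta>d$ and $\alpha<1$. Since $\mathcal G_\alpha\subset\mathcal F_\alpha$, it follows for every $\alpha$ that *the known-error rate is attainable over $\mathcal F_\alpha$, up to logarithmic factors, if and only if $\beta\le d$ or $\alpha=1$.*

The next theorem strengthens the lower bound. The loss occurs on a fixed fraction of the domain, and it occurs for an error density that does not change with $n$.

**Theorem 2** *Let $\beta>d$ and $\alpha<1$. Put $r_n=n^{-\rho}$ if $\alpha\ne1/4$, and $r_n=n^{-\rho}/\log n$ if $\alpha=1/4$. For a sequence of possibly randomized estimators $\hat\eta_n$, let*
$$S_n(\phi)=\sup_{\eta\in\mathcal C^\beta}\mathrm E_{\eta,\phi}\operatorname{vol}\{x:|\hat\eta_n(x)-\eta(x)|\ge cr_n\}.$$
*If $c$ is small enough, then for every such sequence $\sup_{\phi\in\mathcal G_\alpha}S_n(\phi)\ge1/8$ for all large $n$, and some fixed $\phi\in\mathcal G_\alpha$ satisfies $\limsup_nS_n(\phi)\ge1/8$.*

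A draw from a posterior distribution is a randomized estimator. Thus, when $\beta>d$ and $\alpha<1$, no sequence of priors gives contraction at the known-error rate, uniformly in $\eta$, for every $\phi\in\mathcal G_\alpha$.

When $\beta\le d$, a simple prior reaches the known-error rate. Take $\eta$ and $\phi$ independent, with the following distributions.

**Prior P.1** Draw $J\ge1$ with $\Pi(J=j)\propto e^{-j^d}$, and divide $[0,1]^d$ into $J^d$ equal cubes. On the cube with lowest corner $x_0$, let $\eta$ be a polynomial in $x-x_0$ of degree less than $d$. All coefficients are independent $N(0,1)$.

**Prior P.2** Draw $K\ge2$ with $\Pi(K=k)\propto e^{-k}$, and divide $[0,(\log K)^2]$ into equal intervals $I_1,\dots,I_K$. Draw $(\pi_1,\dots,\pi_K)$ uniformly from the simplex, and set
$$\phi(y)=(1-K^{-2})\sum_{i=1}^K\pi_i\frac{1\{|y|\in I_i\}}{2|I_i|}+\frac{K^{-2}}{\pi(1+y^2)} .$$

**Theorem 3** *Let $0<\beta\le d$ and $0<\alpha\le1$, and let the true values be $\eta_0\in\mathcal C^\beta$ and $\phi_0\in\mathcal F_\alpha$. Under P.1 and P.2,*
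$$\Pi\Big\{\int\min(|\eta-\eta_0|,1)^{2\alpha}dx+H^2(\phi,\phi_0)>n^{-2\alpha\rho_0}(\log n)^{11}\ \Big|\ (X_i,Y_i)_{i\le n}\Big\}\to0$$
*in probability.*

This prior involves neither $\alpha$ nor $\beta$.

## 4 The proofs of main results

The following heuristic explains the exponents. Features of $\phi$ at scale $s$ carry Fisher information of order $s^{2\alpha-2}$ per observation. They can be estimated only if $s\gtrsim n^{-1/(2\alpha+1)}$. Finer features are visible through pairs of residuals of nearly equal absolute value, and are then worth $ns^{4\alpha-1}$ per observation. This quantity grows as $s$ decreases precisely when $\alpha<1/4$.

Throughout this section, $\ell=\log n$.

### 4.1 Proof of Theorem 1: upper bounds

We use a kernel estimate of the score as in Stone (1975), sample splitting as in Bickel (1982), and smoothed errors as in Gupta et al. (2023). We iterate the resulting correction with a shrinking bandwidth. In the third regime we continue after the score estimate has ceased to be consistent. Symmetry keeps the correction centred even then.

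#### 4.1.1 The smoothed error density

Let $\kappa(y)=e^{-y}/(1+e^{-y})^2$, $\kappa_s(y)=\kappa(y/s)/s$ and $\phi_s=\phi*\kappa_s$. We have $|\kappa'|,|\kappa''|\le\kappa\le1/4$. Hence every mixture $g$ of translates of $\kappa_s$ satisfies
$$|g'|\le g/s,\qquad g(y+u)\le e\,g(y)\quad\text{for }|u|\le s. \tag{1}$$

**Lemma 1** *For $\phi\in\mathcal F_\alpha$ and $s\le c$,*
$$\int\frac{(\phi_s'')^2}{\phi_s}\le Cs^{2\alpha-4},\qquad \int\frac{(\phi_s')^2}{\phi_s}\ge cs^{2\alpha-2}.$$
*If $\phi\in\mathcal G_\alpha$, then also $\int(\phi_s')^2\ge cs^{2\alpha-2}$.*

*Proof* Since $H\le\sqrt2$, we have $H_\phi(t)\le C|t|^\alpha$ for all $t$. Let $Z,Z'$ be independent with density $\kappa$. As $\int\kappa''=0$,
$$s^2\phi_s''(y)=\mathrm E\big[(\kappa''/\kappa)(Z)\{\phi(y-sZ)-\phi(y-sZ')\}\big].$$
The Cauchy–Schwarz inequality gives
$$s^4\phi_s''(y)^2\le4\phi_s(y)\,\mathrm E\{\sqrt{\phi(y-sZ)}-\sqrt{\phi(y-sZ')}\}^2 .$$
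Dividing by $\phi_s$ and integrating proves the first bound.

By convexity, $H^2(\phi,\phi_s)\le\mathrm EH_\phi^2(sZ)\le Cs^{2\alpha}$. Therefore, for $t\le 1$,
$$M^{-1}t^\alpha\le H_\phi(t)\le Cs^\alpha+\frac t2\Big\{\int(\phi_s')^2/\phi_s\Big\}^{1/2}.$$
Taking $t$ to be a large constant multiple of $s$ proves the second bound.

Under E.3, $\|\phi-\phi_s\|_2\le2\sqrt M\,H(\phi,\phi_s)$. So $M^{-1}t^\alpha\le Cs^\alpha+t\|\phi_s'\|_2$, and the same choice of $t$ proves the last bound. □

Put $m=\lfloor n/\ell^2\rfloor$ and $\lambda=\ell^2/(ms)$, so that $\lambda\le 2\ell^4/(ns)$. Define
$$D=\int_{|y|\le\ell^2}\frac{(\phi_s')^2}{\phi_s+\lambda},\qquad
\Gamma=\frac\lambda{s^2}\int_{|y|\le\ell^2}\Big(\frac{\phi_s}{\phi_s+\lambda}\Big)^2,\qquad
\mathcal I=\frac{D^2}{D+\Gamma}.$$
The number $\mathcal I$ is the information that our estimated score will recover at bandwidth $s$. By (1), $\mathcal I\le D\le s^{-2}$.

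**Lemma 2** *Let $\alpha\le a\le1$ and $n^{-2}\le s\le1/\ell$.*

(a) *If $\phi\in\mathcal F_\alpha$ and $s\ge\ell^7n^{-1/(2a+1)}$, then $\mathcal I\ge cs^{2a-2}$.*

(b) *If $\phi\in\mathcal G_\alpha$, then $\mathcal I\ge c\ell^{-6}\min(s^{2a-2},\,ns^{4a-1})$.*

*In both cases,*
$$\int_{\mathbb R}\frac{(\phi_s'')^2}{\phi_s+\lambda}\le\frac{CD}{s^2}. \tag{2}$$

*Proof* By E.1, $\int_{|y|>\ell^2}\phi_s\le Ce^{-\ell^2/M}=o(s^{2\alpha})$.

(a) By (1),
$$0\le\int\frac{(\phi_s')^2}{\phi_s}-D\le s^{-2}\Big(\int_{|y|>\ell^2}\phi_s+2\ell^2\lambda\Big),\qquad\Gamma\le\frac{2\ell^2\lambda}{s^2}.$$
Since $ns^{2\alpha+1}\ge\ell^7$, we have $\ell^2\lambda=o(s^{2\alpha})$. Lemma 1 now gives $D\ge cs^{2\alpha-2}$, $\Gamma\le D$ and (2). The claim follows because $s^{2\alpha}\ge s^{2a}$.

(b) Here $\phi_s\le M$, so $\phi_s/(\phi_s+\lambda)\le C/(1+\lambda)$. Lemma 1, (1) and the tail bound give
$$D\ge\frac{cs^{2\alpha-2}}{1+\lambda},\qquad
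\Gamma\le\frac{C\ell^2\lambda}{s^2(1+\lambda)^2},\qquad
\int\frac{(\phi_s'')^2}{\phi_s+\lambda}\le\frac{Cs^{2\alpha-4}}{1+\lambda}.$$
This proves (2). It also gives
$$\mathcal I\ge\tfrac12\min(D,D^2/\Gamma)\ge c\min\{s^{2\alpha-2},\,s^{4\alpha-2}/(\ell^2\lambda)\},$$
which implies the claim. □

#### 4.1.2 Halving the error

For $0<\delta\le1$, put $h=1/\lceil(\ell/\delta)^{1/\beta}\rceil$ and divide $[0,1]^d$ into cubes of side $h$. The *$\delta$-fit* of data $(X_i,V_i)$ is the least squares polynomial of degree less than $\beta$, computed separately on each cube. An estimator is set to zero wherever its formula is undefined.

**Lemma 3** *Let $(X_i,V_i)$, $i\le m$, be i.i.d. with $X_i\sim Q$. Suppose that $mh^d\ge\ell^2$ and*
$$|\mathrm E(V|X)-\eta(X)|\le e_0,\qquad\operatorname{Var}(V|X)\le v,\qquad|V-\mathrm E(V|X)|\le A .$$
*With probability at least $1-1/n$, the $\delta$-fit has supremum error at most*
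$$C\Big\{e_0+\frac\delta\ell+\Big(\frac{v\ell}{mh^d}\Big)^{1/2}+\frac{A\ell}{mh^d}\Big\}.$$

*Proof* There are at most $n$ cubes. On each, use the monomials rescaled to the unit cube. By D.1 and Bernstein's inequality, outside an event of probability $Cne^{-c\ell^2}$, every cube contains at most $Cmh^d$ points and has a Gram matrix with least eigenvalue at least $cmh^d$.

On a given cube, let $T$ be a Taylor polynomial of $\eta$, so that $|\eta-T|\le Ch^\beta\le C\delta/\ell$. Each fitted coefficient differs from that of $T$ by a linear combination of the $V_i-T(X_i)$ with weights at most $C/(mh^d)$. Bernstein's inequality given the covariates, and a union bound, finish the proof. □

Suppose that $\tilde\eta$ satisfies $\|\tilde\eta-\eta\|_\infty\le\delta$. Take four fresh subsamples $\mathcal S_1,\dots,\mathcal S_4$ of size $m$, with residuals $R_i=Y_i-\tilde\eta(X_i)$. Define
$$\hat f_k(y)=\frac1{2m}\sum_{i\in\mathcal S_k}\{\kappa_s(y-R_i)+\kappa_s(y+R_i)\},\qquad k=1,2,3,$$
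$$w(y)=\frac{1\{|y|\le\ell^2\}}{\hat f_1(y)+\lambda},\qquad\psi=-w\hat f_2',\qquad\hat D=-\int\psi\hat f_3' .$$
The updated estimator $\tilde\eta^+$ is the $\delta$-fit of
$$V_i=\tilde\eta(X_i)+(\psi*\kappa_s)(R_i)/\hat D,\qquad i\in\mathcal S_4 .$$

**Lemma 4** *Suppose that $\delta\ge n^{-2}$, that $\ell\delta\le s\le1/\ell$, that (2) holds, and that*
$$n\delta^{2+b}\,\mathcal I\ge\ell^{\,b+6}. \tag{3}$$
*Then $\|\tilde\eta^+-\eta\|_\infty\le\delta/2$ with probability at least $1-C\ell^{-2}$.*

*Proof* Let $\Delta=\eta-\tilde\eta$, and let $\nu$ be the law of $\Delta(X)$ multiplied by an independent random sign. Each $\hat f_k$ has mean $f=\int\phi_s(\cdot-u)\,d\nu(u)$, and $f\asymp\phi_s$ by (1). For a fixed function $g$, (1) and Jensen's inequality give
$$\operatorname{Var}\Big(\int g\hat f_k'\Big)\le\frac C{ms^2}\int g^2\phi_s,\qquad\operatorname{Var}\hat f_k'(y)\le\frac{C\lambda\phi_s(y)}{s^2}. \tag{4}$$
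Also, (3) implies $ms^2\mathcal I\ge\ell^6/2$.

*(i) The weight.* At each $y$, Bernstein's inequality gives $|\hat f_k-f|\le(f+\lambda)/2$ with probability at least $1-2e^{-c\ell^2}$. Apply this on a grid of spacing $s$ and use (1) between grid points. With probability at least $1-1/n$,
$$\hat f_k+\lambda\asymp\phi_s+\lambda\quad\text{on }[-\ell^2,\ell^2],\qquad k=1,2 .$$
In particular $|\psi|\le C/s$ on this event.

Fix a sample $\mathcal S_1$ for which the comparison holds, and write $\langle g_1,g_2\rangle_w=\int g_1g_2w$. Then $w\phi_s\le C$ and $D_w:=\|\phi_s'\|_w^2\asymp D$. For $|u|\le\delta$, (1) and (2) give
$$\|\phi_s''(\cdot-u)\|_w\le C\sqrt D/s,\qquad
\|\phi_s'(\cdot-u)-\phi_s'\|_w+\|f'-\phi_s'\|_w\le C\sqrt D/\ell . \tag{5}$$

*(ii) The mean of the correction.* Put $\Lambda(u)=\int\psi(y)\phi_s(y-u)\,dy$. Since $\psi$ is odd and $\phi_s$ is even, $\Lambda(0)=0$. By (5), for $|u|\le\delta$,
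$$\Lambda'(u)=\langle\hat f_2',\phi_s'(\cdot-u)\rangle_w=D_w+O(D/\ell)+\zeta(u),$$
where $\zeta(u)=\langle\hat f_2'-f',\phi_s'(\cdot-u)\rangle_w$.

By (4) and (5), $\mathrm E\zeta(0)^2\le CD/(ms^2)$ and $\mathrm E\zeta'(u)^2\le CD/(ms^4)$. Using $\sup|\zeta|\le|\zeta(0)|+\int_{-\delta}^\delta|\zeta'|$, we obtain
$$\mathrm E\sup_{|u|\le\delta}\zeta(u)^2\le CD/(ms^2)\le CD^2\ell^{-6}.$$
Hence, with probability at least $1-C\ell^{-4}$,
$$\Lambda'(u)=D_w\{1+O(1/\ell)\}\quad\text{for all }|u|\le\delta. \tag{6}$$

*(iii) Its variance.* By (4) and (5),
$$\mathrm E\int\psi^2\phi_s=\int w^2\phi_s\{(f')^2+\operatorname{Var}\hat f_2'\}\le C(D+\Gamma).$$
So, with probability at least $1-C\ell^{-2}$,
$$\int\psi^2\phi_s\le\ell^2(D+\Gamma)=\ell^2D^2/\mathcal I . \tag{7}$$

*(iv) The slope.* Fix $\mathcal S_2$ so that the conclusions of (i)–(iii) hold. Then $\hat D$ has mean $\int\Lambda'\,d\nu$. By (4) and (7), its variance is at most $CD^2\ell^{-4}$. Thus $\hat D=D_w\{1+O(1/\ell)\}$ with probability at least $1-C\ell^{-2}$.

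*(v) The fit.* Fix such a sample $\mathcal S_3$. By (6),
$$\mathrm E(V|X=x)-\eta(x)=\Lambda\{\Delta(x)\}/\hat D-\Delta(x)=O(\delta/\ell).$$
Jensen's inequality, (1) and (7) give $\operatorname{Var}(V|X)\le C\ell^2/\mathcal I$. Moreover $|V-\mathrm E(V|X)|\le C/(sD)\le C/(\delta\mathcal I)$. Finally, (3) gives
$$mh^d\ge cn\delta^b\ell^{-b-2}\ge c\ell^4/(\delta^2\mathcal I)\ge c\ell^4 .$$
Lemma 3 bounds the error by $C\delta\ell^{-1/2}\le\delta/2$. □

#### 4.1.3 Iteration and adaptation

Start from the $\ell^{-2}$-fit of $m$ responses truncated at $\pm\ell^2$. By E.1 and Lemma 3, its error is at most $\delta_0=\ell^{-2}$ with probability at least $1-1/n$.

Fix a trial index $a\in(0,1]$, and put $\delta_*(a)=\ell^{2b+42}n^{-\rho(a)}$. Apply the update with $\delta=\delta_0,\delta_0/2,\dots$ for as long as $\delta>\delta_*(a)$. Since $\rho(a)\le2$, there are at most $3\ell$ steps, so enough fresh subsamples are available. We now specify $s$ and verify (3), assuming that $a\ge\alpha$.

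*Case 1: $b\ge1$ or $a\ge1/4$.* Take $s=\max\{\ell\delta,\ \ell^7n^{-1/(2a+1)}\}$. Lemma 2(a) gives
$$n\delta^{2+b}\mathcal I\ge c\ell^{-14}\min\{n\delta^{2a+b},\ n^{3/(2a+1)}\delta^{2+b}\}. \tag{8}$$
Here $\rho(a)$ is the smaller of $1/(2a+b)$ and $3/\{(2a+1)(2+b)\}$, because
$$3(2a+b)-(2a+1)(2+b)=2(1-a)(b-1).$$
As $2a+b\ge1/2$, the right side of (8) is at least $c\ell^{b+7}$.

*Case 2: $b<1$ and $a<1/4$.* Then $\alpha<1/4$, so $\phi\in\mathcal G_\alpha$ under the hypotheses of the theorem. Take $s=\ell\delta$. Lemma 2(b) gives
$$n\delta^{2+b}\mathcal I\ge c\ell^{-8}\min\{n\delta^{2a+b},\ n^2\delta^{4a+1+b}\}.$$
The second term in the minimum is at least $\ell^{2b+42}$. The first is at least the square root of the second, since $b<1$. So (3) holds again.

By Lemma 4, the final error is at most $\delta_*(a)$ with probability at least $1-C/\ell$.

To reduce the failure probability, split the data into $2\lceil\ell^2\rceil+1$ groups of equal size $n'$. Run the procedure on each group, with $n'$ in place of $n$, and let $\hat\eta_a$ be the pointwise median. Write $\delta'(a)$ for $\delta_*(a)$ computed at $n'$. For each $a\ge\alpha$, Hoeffding's inequality gives
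$$\Pr\{\|\hat\eta_a-\eta\|_\infty>\delta'(a)\}\le e^{-c\ell^2}.$$

We select $a$ by the method of Lepski (1991), on the grid $\{j/\lceil\ell\rceil:1\le j\le\lceil\ell\rceil\}$. Let $\hat a$ be the least grid point $a$ such that
$$\|\hat\eta_a-\hat\eta_{a'}\|_\infty\le2\delta'(a')\quad\text{for all grid points }a'\ge a .$$
Let $a_*$ be the least grid point not below $\alpha$. The function $\delta'$ is increasing. Hence, outside an event of probability $C\ell e^{-c\ell^2}$, we have $\hat a\le a_*$ and $\|\hat\eta_{\hat a}-\eta\|_\infty\le3\delta'(a_*)$. Since $\rho$ is Lipschitz, $\delta'(a_*)\le n^{-\rho(\alpha)}\ell^C$. Truncating $\hat\eta_{\hat a}$ at $\pm\ell$ proves the upper bound in part 2.

For known $\phi$, take $s=\ell\delta$, $\psi=-\phi_s'/\phi_s$ and $\hat D=D=\mathcal I=\int(\phi_s')^2/\phi_s$. Then $|\psi|\le1/s$, and Lemma 1 gives (6) and (7) deterministically, with $w=1/\phi_s$. Step (v) halves the error whenever $n\delta^{2\alpha+b}\ge\ell^{b+9}$. Iterating $O(\ell)$ times, taking medians and truncating proves the upper bound in part 1. □

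### 4.2 Proof of Theorem 2 and of the lower bounds in Theorem 1

We use Assouad's method for $\eta$ (see Tsybakov 2009). For $\phi$ we use perturbations with random signs, as in Ingster (1987) and Bickel and Ritov (1988). The perturbations must be present at every scale, and the resulting mixtures are far from the unperturbed model. We therefore compare two mixtures directly, shifting one scale at a time.

#### 4.2.1 Reduction to testing

Fix a smooth function $\chi_0$ with values in $[0,1]$, supported inside the unit cube and equal to one on a set of volume at least $1/2$. For small $r>0$, divide $[0,1]^d$ into $N\asymp r^{-b}$ equal cubes. For $z\in\{0,1\}^N$, let $\eta_z$ equal $rz_i$ times the rescaled copy of $\chi_0$ on the $i$th cube. If the side of the cubes is a sufficiently large multiple of $r^{1/\beta}$, all $\eta_z$ belong to $\mathcal C^\beta$. When $d=0$, take $N=1$ and $\eta_z=rz$.

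Let $\bar P_z$ be the law of the data under $\eta_z$, averaged over some distribution for $\phi$. Suppose that
$$\|\bar P_z-\bar P_{z'}\|_{TV}\le1/2\quad\text{whenever $z,z'$ differ in one coordinate.} \tag{9}$$
At a point $x$ where the $i$th bump equals one, estimating $\eta_z(x)$ with error less than $r/2$ determines $z_i$. For uniform $z$, (9) shows that this fails with probability at least $1/4$. Integrating over $x$, we get, for every randomized estimator,
$$2^{-N}\sum_z\mathrm E_{\bar P_z}\operatorname{vol}\{|\hat\eta-\eta_z|\ge r/2\}\ge1/8. \tag{10}$$

For one fixed $\phi\in\mathcal F_\alpha$, D.1 and E.2 give $H^2(\bar P_z,\bar P_{z'})\le Cnr^{2\alpha}/N$. So (9) holds with $r=cn^{-\rho_0}$, which proves the lower bound in part 1. It also proves the lower bound in part 2 when $\beta\le d$ or $\alpha=1$, because $\mathcal G_\alpha$ is nonempty. Indeed, $\mathcal G_1$ contains the Laplace density, and members for $\alpha<1$ are constructed next.

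#### 4.2.2 A random error density

Let $\alpha<1$. Fix a nonzero smooth function $\chi$ supported in $[1/4,3/4]$, with $|\chi|\le1$ and $\int\chi=0$. Let $L$ be a large integer, put $s_j=L^{-j}$ for $j\ge0$, and define $\gamma$ by $\gamma\sum_js_j^\alpha=1/18$. For independent uniform signs $\xi_{jk}$, set
$$e_{jk}(y)=\gamma s_j^\alpha\chi(|y|/s_j-k),\qquad g_j=\sum_{k=0}^{L^j-1}\xi_{jk}e_{jk},$$
$$\phi^\xi=\phi_*+\sum_{j\ge0}g_j,\qquad\phi_*(y)=\tfrac16e^{-(|y|-2)_+}.$$

**Lemma 5** *If $L$ and $M$ are large in terms of $\alpha$, then $\phi^\xi\in\mathcal G_\alpha$ for every $\xi$.*

*Proof* The function $\phi^\xi$ is a bounded symmetric density. It equals $\phi_*$ outside $[-1,1]$ and is at least $1/9$ on $[-2,2]$. So E.1 holds. Moreover,
$$\|g_j-g_j(\cdot-t)\|_\infty\le C_\chi\gamma s_j^\alpha\min(1,|t|/s_j), \tag{11}$$
where $C_\chi$ depends only on $\chi$. Summing over $j$ gives the upper bound in E.2.

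Put $\omega(t)=\|\phi^\xi-\phi^\xi(\cdot-t)\|_2$, and let $t\in[s_j/8,s_j/4]$. The shifted bumps of level $j$ remain in their own intervals, so
$$\|g_j-g_j(\cdot-t)\|_{L^2[0,1]}=\gamma s_j^\alpha\|\chi-\chi(\cdot-t/s_j)\|_2\ge c_\chi\gamma s_j^\alpha .$$
On $[0,1]$ the term $\phi_*$ contributes nothing. By (11), the other levels contribute at most
$$C_\chi\gamma s_j^\alpha\sum_{i\ge1}\{L^{-i\alpha}+L^{-i(1-\alpha)}\},$$
which is less than $c_\chi\gamma s_j^\alpha/2$ for large $L$. Thus $\omega(t)\ge c_\chi\gamma s_j^\alpha/2$.

Any $t\in(s_{j+1}/4,s_j/4]$ has a multiple $kt\in[s_j/8,s_j/4]$ with $k\le L$, and $\omega(t)\ge\omega(kt)/L$. For $t\in[1/4,1]$, comparison on $[0,1]$ gives $20\,\omega(t)\ge\omega(20t)\ge1/9-e^{-2}/6$. This proves E.3. As $\phi^\xi$ is bounded, the lower bound in E.2 follows. □

#### 4.2.3 Comparing the mixtures

Write $\mathrm{Poi}(\mu)$ for the law of a Poisson process with finite intensity $\mu$. Two standard facts will be used:

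- If $Z_i$ are the points of the process, then $\mathrm E\prod_if(Z_i)=\exp\int(f-1)\,d\mu$.
- $H^2\{\mathrm{Poi}(\mu),\mathrm{Poi}(\mu')\}\le\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$.

The next lemma improves the second fact when a small perturbation has an unknown sign.

**Lemma 6** *Let $|u|,|v|\le1/2$, $\int u\,d\mu=\int v\,d\mu=0$ and $\|u\|,\|v\|\le\sigma\le1$, with norms in $L^2(\mu)$. Put $P_u=\frac12\mathrm{Poi}\{(1+u)\mu\}+\frac12\mathrm{Poi}\{(1-u)\mu\}$. Then, with an absolute constant $C$,*
$$H^2(P_u,P_v)\le C\sigma^2\|u-v\|^2 .$$

*Proof* All products are over the points of the process. The density of $P_u$ with respect to $\mathrm{Poi}(\mu)$ is
$$p_u=\tfrac12\prod(1+u)+\tfrac12\prod(1-u)\ge\prod W^{-1},\qquad W=(1-u^2)^{-1/2}.$$
Hence $H^2(P_u,P_v)\le\mathrm E\{(p_u-p_v)^2\prod W\}$.

Note that $1\le W\le1+u^2$. Put $\tau(f)=\int f(W-1)\,d\mu$, so that $|\tau(f)|\le\|f\|$. For $f,g\in\{\pm u,\pm v\}$,
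$$\mathrm E\prod(1+f)(1+g)W=\exp\Big\{\int(W-1)\,d\mu+\tau(f)+\tau(g)+\int fgW\,d\mu\Big\}.$$

In the Hilbert space $\bigoplus_{k\ge0}L^2(W\mu)^{\otimes k}$, the vectors $\mathrm{Exp}(f)=\sum_kf^{\otimes k}/\sqrt{k!}$ have inner products $\exp\int fgW\,d\mu$. Consequently
$$\mathrm E\Big\{(p_u-p_v)^2\prod W\Big\}=e^{\int(W-1)d\mu}\,\|F(u)-F(v)\|^2\le e\,\|F(u)-F(v)\|^2,$$
where
$$F(f)=\tfrac12\sum_\pm e^{\pm\tau(f)}\mathrm{Exp}(\pm f)=\sum_{i+k\text{ even}}\frac{\tau(f)^if^{\otimes k}}{i!\sqrt{k!}} .$$
The constant term cancels in $F(u)-F(v)$, and there is no linear term. Telescoping each remaining product gives
$$\|F(u)-F(v)\|\le\sum_{i+k\ge2}\frac{(i+k)2^{i+k}\sigma^{i+k-1}}{i!\sqrt{k!}}\,\|u-v\|\le C\sigma\|u-v\| .\qquad\square$$

Now let $b<1$, and average over the random density $\phi^\xi$. Let $\eta=\eta_z$ and $\eta'=\eta_{z'}$ differ only on a cube $A$. Then $Q(A)\le M/N$, and both functions take values in $[0,r]$, where $r\le1/2$.

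Replace the sample size by an independent Poisson variable of mean $2n$. It is at least $n$ with probability at least $1/2$, and total variation increases with the sample size. So it suffices for (9) to show that the two Poisson mixtures are within Hellinger distance $1/4$.

Define densities with respect to $Q\times dy$ by $p_{-1}(x,y)=\phi^\xi\{y-\eta(x)\}$ and
$$p_j(x,y)=\phi_*\{y-\eta'(x)\}+\sum_{i<j}g_i\{y-\eta'(x)\}+\sum_{i\ge j}g_i\{y-\eta(x)\},\qquad j\ge0 .$$
Let $\mathbf P_j$ be the average of $\mathrm{Poi}(2np_j)$ over $\xi$. Then $\mathbf P_{-1}$ is the mixture for $\eta$, and $\mathbf P_j$ converges in Hellinger distance to the mixture $\mathbf P_\infty$ for $\eta'$.

The perturbations vanish for $|y|\ge3/2$. For $|y|\le3/2$, the term $\phi_*$ equals $1/6$ and every $p_j$ is at least $1/9$. In particular, convexity gives $H^2(\mathbf P_{-1},\mathbf P_0)\le Cnr^2/N$.

**Lemma 7** *For $j\ge0$ and $s=s_j$,*
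$$H^2(\mathbf P_j,\mathbf P_{j+1})\le\frac CN\min\Big(1,\frac{r^2}{s^2}\Big)\min(ns^{2\alpha},\,n^2s^{4\alpha+1}).$$

*Proof* By convexity of $H^2$, we may condition on any of the signs. Conditioning on all of them and using (11) gives the bound with $ns^{2\alpha}$.

It remains to treat $ns^{2\alpha+1}\le1$. Condition on the signs of all levels other than $j$, and let $p^\circ$ be $p_j$ with level $j$ removed. Consider the disjoint sets
$$B_k=\{(x,y):ks\le|y-\eta(x)|<(k+1)s\},\qquad0\le k<1/s .$$
On $B_k$ put $d\mu=2np^\circ\,dQ\,dy$ and $u=e_{jk}\{y-\eta(x)\}/p^\circ$. Since $p^\circ\ge1/9$ there and $\gamma\le1/18$,
$$|u|\le1/2,\qquad\int u\,d\mu=0,\qquad\|u\|^2\le ns^{2\alpha+1}.$$

Suppose first that $r\le s/4$. Then $v=e_{jk}\{y-\eta'(x)\}/p^\circ$ also vanishes outside $B_k$ and has the same three properties. Furthermore,
$$\|u-v\|^2\le Cns^{2\alpha+1}(r/s)^2/N .$$
Under both conditional mixtures, the restrictions of the process to the sets $B_k$ and to the remaining set are independent. On $B_k$ their laws are $P_u$ and $P_v$, and on the remaining set they agree. Since $H^2$ is subadditive over products, summing Lemma 6 over the $1/s$ sets gives the bound.

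If $r>s/4$, pass through the intermediate density in which level $j$ is deleted for $x\in A$. For the first comparison use $v=u1\{x\notin A\}$. It has mean zero because $\int e_{jk}=0$, and $\|u-v\|^2\le Cns^{2\alpha+1}/N$. The preceding argument gives $Cn^2s^{4\alpha+1}/N$. The second comparison is identical, with $\eta'$ in the definitions of $B_k$ and $u$. □

Put $t_n=n^{-1/(2\alpha+1)}$ and $r=cr_n$. Since $b<1$, we have $r\le t_n$. The triangle inequality and Lemma 7 give
$$\sqrt N\,H(\mathbf P_{-1},\mathbf P_\infty)\le C\Big\{\sqrt n\,r\sum_{s_j>t_n}s_j^{\alpha-1}+nr\sum_{r\le s_j\le t_n}s_j^{2\alpha-1/2}+n\sum_{s_j<r}s_j^{2\alpha+1/2}\Big\}.$$
These sums are geometric, and $\sqrt n\,t_n^{\alpha-1}=nt_n^{2\alpha-1/2}=t_n^{-3/2}$. As $N\asymp r^{-b}$, we obtain
$$H(\mathbf P_{-1},\mathbf P_\infty)\le C\times\begin{cases}
n^{3/(4\alpha+2)}\,r^{1+b/2},&\alpha>1/4,\\
n\ell\,r^{1+b/2},&\alpha=1/4,\\
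n\,r^{(4\alpha+1+b)/2},&\alpha<1/4 .
\end{cases}$$
In each case this is at most $1/4$ when $c$ is small. Hence (9) and (10) hold.

This proves the first claim of Theorem 2, and with it the remaining lower bound in Theorem 1. The distribution of $\phi^\xi$ does not depend on $n$, and the loss in (10) is bounded by one. The reverse Fatou lemma, applied to the average over $\xi$, therefore yields the fixed density in the second claim. □

### 4.3 Proof of Theorem 3

The main point is that $H_\phi$ measures both the information about a shift and the error in approximating $\phi$ by a histogram. We use two published results for densities $p_0$ and $p$.

**(A)** (Ghosal et al. 2000; Ghosal and van der Vaart 2017, Theorem 8.9.) Let $\bar\varepsilon_n\le\varepsilon_n\to0$ with $n\bar\varepsilon_n^2\to\infty$. Suppose that
$$\Pi\Big\{p:\int p_0\log(p_0/p)\le\bar\varepsilon_n^2,\ \int p_0\log^2(p_0/p)\le\bar\varepsilon_n^2\Big\}\ge e^{-n\bar\varepsilon_n^2}.$$
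Suppose also that a set of prior probability at least $1-e^{-5n\bar\varepsilon_n^2}$ is covered by $e^{n\varepsilon_n^2}$ Hellinger balls of radius $\varepsilon_n/2$. Then, for i.i.d. data from $p_0$, the posterior probability of $\{H(p,p_0)>M_n\varepsilon_n\}$ tends to zero in probability whenever $M_n\to\infty$.

**(B)** (Wong and Shen 1995, Theorem 5.) Let $0<\theta\le1$ and $A\ge1$. If $H(p,p_0)\le\varepsilon\le1/4$ and $\int p_0(p_0/p)^\theta\le A$, then both integrals in (A) are at most $C_\theta\varepsilon^2\log^2(A/\varepsilon)$.

Let $p(x,y)=\phi\{y-\eta(x)\}$, a density with respect to $Q\times dy$, and let $p_0$ be the true density. Put $r=n^{-\rho_0}$ and $N=r^{-b}=nr^{2\alpha}$. The assumption $\beta\le d$ gives $1/r\le N$.

*Prior positivity.* Take $J=\lceil r^{-1/\beta}\rceil$ and $K=\lceil1/r\rceil$. The bins have width $t\le Cr\ell^2$. Let $\bar\phi$ be obtained by averaging $\phi_0$ over each bin $I=\pm I_i$. By convexity,
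$$\sum_I\int_I(\sqrt{\phi_0}-\sqrt{\bar\phi})^2\le\frac1t\sum_I\int_I\!\int_I\{\sqrt{\phi_0(y)}-\sqrt{\phi_0(y')}\}^2dy\,dy'\le\frac1t\int_{-t}^tH_{\phi_0}^2(u)\,du\le Ct^{2\alpha}.$$
By E.1, the mass of $\phi_0$ outside the bins is $o(r^2)$.

Require the weights $\pi_i$ to be within $1/n$ in total of the normalized bin probabilities of $|\epsilon|$. Require the polynomial coefficients to be within $r$ of the Taylor coefficients of $\eta_0$. With the above $J$ and $K$, this event has prior probability at least $e^{-C(N+K)\ell}\ge e^{-C'N\ell}$. On it, $\|\eta-\eta_0\|_\infty\le Cr$ and
$$H(p,p_0)\le H(\phi,\phi_0)+\sup_{|u|\le Cr}H_{\phi_0}(u)\le Cr^\alpha\ell^2 .$$

By E.2, $\sqrt{\phi_0}$ belongs to the $L^2$ Sobolev space of order $\alpha/2$. Sobolev embedding gives $\int\phi_0^{1+2\theta}<\infty$ for some $\theta\in(0,1]$. The Cauchy component of $\phi$, the Cauchy–Schwarz inequality and E.1 then give $\int p_0(p_0/p)^\theta\le CK^{2}$. By (B), the first condition of (A) holds with $\bar\varepsilon_n=Cr^\alpha\ell^3$.

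*The sieve.* Restrict to $J^d\le N\ell^7$, $K\le N\ell^7$ and coefficients bounded by $n$. The complement has prior probability at most $e^{-cN\ell^7}$. On the sieve, $\phi$ has total variation at most $Cn$, so $H_\phi^2(u)\le Cn|u|$. Discretizing coefficients and weights with mesh $n^{-3}$ gives a Hellinger net of radius $C/n$ whose log-cardinality is at most $CN\ell^8$. Thus (A) applies with $\varepsilon_n=r^\alpha\ell^5$.

*Separating the parameters.* For symmetric $\phi$ and $\phi_0$,
$$H\{\phi(\cdot-u),\phi_0\}=H\{\phi,\phi_0(\cdot+u)\}=H\{\phi,\phi_0(\cdot-u)\}.$$
Hence $H_{\phi_0}(2u)\le2H\{\phi(\cdot-u),\phi_0\}$.

By E.1 there is a fixed integer $k$ such that $H_{\phi_0}(ku)\ge1$ for $|u|\ge1$. Subadditivity and E.2 therefore give $H_{\phi_0}(u)\asymp\min(|u|,1)^\alpha$ for all $u$. Also $H(\phi,\phi_0)\le H\{\phi(\cdot-u),\phi_0\}+H_{\phi_0}(u)$. Put $u=\eta(x)-\eta_0(x)$, square, and integrate using D.1. This yields
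$$\int\min(|\eta-\eta_0|,1)^{2\alpha}dx+H^2(\phi,\phi_0)\le CH^2(p,p_0),$$
and the theorem follows from (A). □

## 5 Supplementary results

### 5.1 The centre of symmetry

Taking $d=0$ in Theorem 1 gives the following result for the problem of Stone (1975).

**Corollary 1** *Let $Y_i=\eta+\epsilon_i$ with $|\eta|\le M$. Up to logarithmic factors, the minimax absolute error is $n^{-3/(4\alpha+2)}$ over $\mathcal F_\alpha$ when $1/4\le\alpha\le1$, and $n^{-2/(4\alpha+1)}$ over $\mathcal G_\alpha$ when $0<\alpha\le1/4$. For each known $\phi\in\mathcal F_\alpha$ it is $n^{-1/(2\alpha)}$.*

Thus, over densities as irregular as the uniform, the best rate is $n^{-3/4}$, although each of them permits $n^{-1}$ when it is known. The exponent $3/4$ also arises for the lag between two noisy Brownian paths (Koike 2017).

### 5.2 Very irregular errors without Assumption E.3

Theorem 1 does not give the exact exponent over $\mathcal F_\alpha$ when $\beta>d$ and $\alpha<1/4$. In that case the proofs give
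$$c\,n^{-2/(4\alpha+1+b)}\le R_n(\mathcal F_\alpha)\le n^{-3/\{(2\alpha+1)(2+b)\}}(\log n)^C .$$
The lower bound holds because $\mathcal G_\alpha\subset\mathcal F_\alpha$. For the upper bound, use the bandwidth of Case 1 with $a=\alpha$. Inequality (8) remains valid, and it implies (3) until $\delta$ reaches the stated order. We have not closed this gap.

## 6 Conclusions

We have studied symmetric errors with an exponential moment and Hellinger index $\alpha<1$. Not knowing their density costs at most a logarithmic factor when $\beta\le d$. When $\beta>d$ it costs a power of $n$, which we identified for $\alpha\ge1/4$ and, under E.3, for all $\alpha$. Irregularity remains useful in every case, since the rates are always faster than the Gaussian rate $n^{-1/(2+b)}$.

For the question raised by Choi (2009), this means that a prior on the symmetric error density can recover the known-error rate at the smoothness considered there. For any greater smoothness and $\alpha<1$, no prior can do so over the whole class. The lower bound uses densities that are irregular throughout an interval, so it does not conflict with adaptation over narrower families of shapes.

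Three questions remain: the gap in Sect. 5.2, the effect of polynomial tails on the two thresholds, and the construction of a natural prior whose posterior attains $n^{-\rho}$ when $\beta>d$ and $\alpha<1$.
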